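# A quadratically convergent feasible method for degenerate subanalytic quasidifferentiable minimization problems

Claude

*Autonomous unpublished manuscript*

We give a feasible descent method for inequality constrained problems built from continuously differentiable functions and finite maxima. It uses only function values and gradients. If the data are subanalytic (for instance, analytic or semialgebraic) and the feasible starting point has a bounded level set, the method either stops at an inf-stationary point or converges to one Q-quadratically, with bounded work per iteration. No constraint qualification, second-order condition, error bound or isolatedness of solutions is assumed. A second, enumerative method attains an R-quadratic rate from function values alone. It applies to every continuous subanalytic problem whose objective attains its minimum on the closure of the strictly feasible set. Both rates are asymptotic, assume exact arithmetic, and have problem-dependent constants.

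AMS subject classification. Primary: 65K05. Secondary: 90C30, 90C56, 32B20.

KEY WORDS: Nondifferentiable optimization, Feasible descent methods, Degenerate problems, Quadratic convergence, Subanalytic functions, Extrapolation.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}$$

where

$$f(x)=\tilde f(x,h(x)),\quad g(x)=\tilde g(x,h(x)),\quad h_i(x)=\max_{j\in J_i}h_{ji}(x),\quad i\in I=\{1,\dots,M\}. \tag{1.2}$$

The sets $J_i$ are finite and nonempty, and the *data* $\tilde f,\tilde g:R^N\times R^M\to R$ and $h_{ji}:R^N\to R$ are continuously differentiable. Smooth programs with finitely many inequalities, minimax problems and unconstrained problems ($g\equiv-1$) are special cases. Let

$$H(y,x)=\max\{f(y)-f(x),\,g(y)\}$$

be the improvement function. A point $x$ is *inf-stationary* if the directional derivative $H'(x,x;d)$ of $H(\cdot,x)$ at $x$ is nonnegative for every $d$.

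Kiwiel [14] gave a method of feasible directions for (1.1) whose accumulation points are all inf-stationary. Guarantees of the same kind have since been obtained for codifferentiable and difference-of-convex problems [6], [9], [15], [20]. Kiwiel's theorem assumes nothing about the unknown solution, but it gives neither convergence of the whole sequence nor a rate.

Stronger conclusions are known in two settings. For analytic or semialgebraic data, the Łojasiewicz inequality gives convergence of many descent methods, in general at a sublinear rate; see [1] and, for constrained problems under a qualification condition, [3]. Superlinear rates are known under hypotheses at the solution, such as second-order sufficiency [10], a Lipschitzian error bound [17], a nondegenerate $\mathcal{VU}$-structure [18], or sharp growth [4]. Such hypotheses can rarely be checked in advance. When they fail, even Newton's method may be only linearly convergent, as it is for $f(x)=x^4$.

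We show that for subanalytic data no hypothesis at the solution is needed. From a feasible point with a bounded level set, our method produces strictly feasible points with decreasing objective values. It either stops at an inf-stationary point or converges to one Q-quadratically, with bounded work per iteration (Theorem 3.5). The limit may lie in a continuum of solutions, may have no Lagrange multipliers, and may be a point at which the data are not twice differentiable. For general $C^1$ data the method retains the guarantee of [14].

Some restriction like subanalyticity is to be expected, since for $C^\infty$ equations in one variable bisection is asymptotically almost optimal [21]. The structure (1.2), on the other hand, is not essential for the rate. Theorem 4.1 gives R-quadratic convergence for continuous subanalytic $f$ and $g$ known only through their values, provided $f$ attains its minimum on the closure of $\{g<0\}$. That result uses an exhaustive search.

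The main device is extrapolation along a curve of solutions of perturbed problems, which goes back to Fiacco and McCormick [11]. The closest earlier work is that of Morgan, Sommese and Wampler [19], who use fractional power series to compute singular endpoints of homotopy paths for analytic equations. Fractional reparametrizations of central paths appear in [22] for linear complementarity problems and in [2] for semidefinite programs. Deflation [13], [16] is another way to restore Newton's rate for singular equations. Generic perturbations are used to obtain regular paths in [5]. Our search directions are those of [14]. What we add is a globally convergent method for nonsmooth nonconvex minimization that finds a suitable curve and its exponents by itself, abandons unsuitable curves, and provably does so only finitely often. Section 4 also constructs such curves for merely continuous functions.

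Section 2 develops the method and Section 3 proves its convergence. Section 4 treats problems given by function values only, and Section 5 contains concluding remarks.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $t_+=\max\{t,0\}$. The letter $C$ denotes constants that may change from line to line. "For small $\mu$" means for all $\mu$ in some interval $(0,\mu_0)$.

## 2. Derivation of the method

In Sections 2 and 3 we assume that $g(x^1)\le0$ and that the level set

$$L=\{x: g(x)\le 0,\ f(x)\le f(x^1)\}$$

is bounded.

We first recall the search directions of [14], in a slightly simplified form. For $\delta\ge0$ let

$$J_i(x,\delta)=\{j\in J_i:h_{ji}(x)\ge h_i(x)-\delta\},\qquad B(x,\delta)=\prod_{i\in I}J_i(x,\delta).$$

Write the gradient of $\tilde f$ at $(x,h(x))$ as $(b^f(x),a^f(x))\in R^N\times R^M$. For $w\in\prod_iJ_i$ put

$$\begin{aligned}\hat f(d;x,w)=\langle b^f(x),d\rangle&+\sum_{i\in I}a_i^f(x)_+\max_{j\in J_i}\,[h_{ji}(x)-h_i(x)+\langle\nabla h_{ji}(x),d\rangle]\\&-\sum_{i\in I}(-a_i^f(x))_+\langle\nabla h_{w_ii}(x),d\rangle .\end{aligned}$$

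Define $\hat g$ in the same way, and let $\hat H(d;x,w)=\max\{\hat f(d;x,w),\,g(x)+\hat g(d;x,w)\}$. The direction $d(x,w)$ is the solution of

$$\text{minimize }\ \hat H(d;x,w)+\tfrac12|d|^2\quad\text{over } d\in R^N, \tag{2.1}$$

which is equivalent to a convex quadratic program. Its objective is strongly convex in $d$, uniformly in $x$, and continuous in $(d,x)$. Hence $d(\cdot,w)$ is continuous.

Next we embed (1.1) in a family of smooth problems with a parameter $\mu\in(0,1)$. Write each $h_i$ as a nest of binary maxima, and replace each $\max\{\alpha,\beta\}$ by the familiar approximation $\frac12[\alpha+\beta+((\alpha-\beta)^2+\mu^4)^{1/2}]$. Substitution into (1.2) gives $C^1$ functions $F(x,\mu)$ and $G(x,\mu)$ such that

$$|F(x,\mu)-f(x)|+|G(x,\mu)-g(x)|\le C\mu^2 \tag{2.2}$$

for $x$ in any bounded set. For $c=(c',c'')\in R^N\times R^N$ let

$$\Psi(x,\mu)=F(x,\mu)+\mu^{-3}(G(x,\mu)+\mu)_+^2,\qquad \Phi_c(x,\mu)=\Psi(x,\mu)-\mu\langle c'+\mu c'',x\rangle. \tag{2.3}$$

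Gradients of these functions are taken with respect to $x$.

We shall see that, for subanalytic data and generic $c$, the critical points of $\Phi_c(\cdot,\mu)$ in $L$ lie on finitely many curves when $\mu$ is small. Each curve is analytic in some root of $\mu$, and Newton's method works within a distance of some power of $\mu$ from it. For example, $f(x)=x^4$ gives the curve $4x^3=\mu c'+\mu^2c''$, which is analytic in $\mu^{1/3}$. Extrapolation of sufficiently high order should therefore take us from $\mu$ to $\mu^2$ in one step.

We describe this step for a general system $E(z,\mu)=0$, where $E:R^n\times(0,1)\to R^n$. It depends on a positive integer $r$.

The *corrector* $K_r(z,\nu)$ forms the matrix $A$ with columns $[E(z+\nu^re^l,\nu)-E(z,\nu)]/\nu^r$, where $e^1,\dots,e^n$ are the unit vectors. It then returns the result of $r^3$ steps $y\mapsto y-A^{-1}E(y,\nu)$, started at $z$.

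The *extrapolation step* $T_r(z,\mu)$, for $\mu\le1/4$, sets

$$t=\mu^{1/r},\qquad t_j=t(1-j\mu^r),\quad j=0,\dots,r^2. \tag{2.4}$$

These nodes lie in $(0,t]$. It finds the vector polynomial $p$ of degree at most $r^2$ with $p(t_j)=K_r(z,t_j^r)$ for all $j$, and returns

$$T_r(z,\mu)=K_r(p(t^2),\mu^2).$$

The step is undefined if one of the matrices $A$ is singular. It costs at most $(r^2+2)(n+r^3)$ evaluations of $E$ and $r^2+2$ matrix factorizations.

Suitable values of $c$ and $r$ are not known in advance. We therefore fix a *schedule* $(c_m,r_m)$, $m=1,2,\dots$, in which every pair consisting of a rational vector in $R^{2N}$ and a positive integer occurs infinitely often. Remark 3.6 gives a simpler choice.

ALGORITHM 2.1.

*Step 0 (Initialization).* Choose $\delta>0$. Set $k=1$, $m=0$ and $\mu=1/4$.

*Step 1 (Directions and stopping test).* Compute $d(x^k,w)$ for $w\in B(x^k,\delta)$. Stop if $d(x^k,w)=0$ for all $w\in B(x^k,0)$.

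*Step 2 (Probe).* Let $y$ minimize $H(\cdot,x^k)$ among the points $x^k+d(x^k,w)/k$, $w\in B(x^k,\delta)$. If $m=0$ or $H(y,x^k)\le-1/k^2$, go to Step 4.

*Step 3 (Extrapolation).* Compute $x^+=T_{r_m}(x^k,\mu)$ for $E=\nabla\Phi_{c_m}$. If $x^+$ is defined and

$$H(x^+,x^k)<0,\qquad |x^+-x^k|\le ms^2, \tag{2.5}$$

set $x^{k+1}=x^+$ and $s=|x^+-x^k|$, replace $\mu$ by $\mu^2$, and go to Step 6.

*Step 4 (Line search).* Find the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which some point $y'=x^k+td(x^k,w)$, $w\in B(x^k,\delta)$, satisfies $H(y',x^k)\le-t^2$. Replace $y$ by $y'$ if $H(y',x^k)<H(y,x^k)$.

*Step 5 (Restart).* Increase $m$ by one.

(i) Replace $\mu$ by $\mu^2$, and let $V=\{x:g(x)\le-\mu/2,\ f(x)\le f(x^k)+H(y,x^k)/2\}$.

(ii) Starting at $y$, apply the gradient method to $\Phi_{c_m}(\cdot,\mu)$, with Armijo backtracking and steps of length at most one. If one of its points, including $y$, lies outside $V$, return to (i). Otherwise let $x^{k+1}$ be its first point with $|\nabla\Phi_{c_m}(x^{k+1},\mu)|\le\mu^{2r_m}$, and set $s=1/(2m)$.

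*Step 6.* Replace $k$ by $k+1$ and return to Step 1.

The test (2.5) admits only steps that shrink quadratically, and the probe prevents such steps from converging to a nonstationary point. The main task is thus to show that restarts eventually cease.

Let $\mu_k$ be the value of $\mu$ at the start of iteration $k$. Every iteration squares $\mu$ at least once, so

$$\mu_k\le2^{-2^k}. \tag{2.6}$$

## 3. Convergence

The first two lemmas hold for arbitrary $C^1$ data. They adapt the analysis of [14].

LEMMA 3.1. *A feasible point $\bar x$ is inf-stationary if and only if $d(\bar x,w)=0$ for all $w\in B(\bar x,0)$. If it is not inf-stationary, there are $w$ and $\varepsilon,\bar t,C>0$ such that, for all $x$ near $\bar x$, we have $w\in B(x,\delta)$ and*

$$H(x+td(x,w),x)\le-\varepsilon t+C|x-\bar x|\quad\text{for } 0<t\le\bar t. \tag{3.1}$$

P r o o f. Let $w\in B(\bar x,0)$. We have

$$f(\bar x+d)-f(\bar x)=\langle b^f(\bar x),d\rangle+\sum_ia_i^f(\bar x)[h_i(\bar x+d)-h_i(\bar x)]+o(|d|).$$

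Up to $o(|d|)$, the $i$-th bracket equals the $i$-th maximum in the definition of $\hat f$, and that maximum is at least $\langle\nabla h_{w_ii}(\bar x),d\rangle$. Hence $f(\bar x+d)-f(\bar x)\le\hat f(d;\bar x,w)+o(|d|)$, and likewise for $g$.

The function $\hat H(\cdot;\bar x,w)$ is convex and vanishes at $0$. For $\bar d=d(\bar x,w)$ it follows that

$$H(\bar x+t\bar d,\bar x)\le t\hat H(\bar d;\bar x,w)+o(t)\le-\tfrac12t|\bar d|^2+o(t). \tag{3.2}$$

So $\bar x$ is not inf-stationary if $\bar d\ne0$.

Conversely, let $H'(\bar x,\bar x;d)<0$. Choose $w_i$ to maximize $\langle\nabla h_{ji}(\bar x),d\rangle$ over $j\in J_i(\bar x,0)$. Then $\hat H(td;\bar x,w)=tH'(\bar x,\bar x;d)$ for small $t>0$, so $d(\bar x,w)\ne0$. Since $\delta>0$, this $w$ belongs to $B(x,\delta)$ for $x$ near $\bar x$. Finally, $H$ is locally Lipschitz, so the left sides of (3.1) and (3.2) differ by at most $C|x-\bar x|+Ct|d(x,w)-d(\bar x,w)|$. Continuity of $d(\cdot,w)$ gives (3.1). ∎

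LEMMA 3.2. *Algorithm 2.1 is well defined, its iterates satisfy $H(x^{k+1},x^k)<0$, and it stops at $x^k$ if and only if $x^k$ is inf-stationary. If it does not stop, every accumulation point of $\{x^k\}$ is inf-stationary. If, in addition, there are only finitely many restarts, then $\{x^k\}$ converges Q-quadratically.*

P r o o f. Let $x^k\in L$. Lemma 3.1 justifies the stopping test. If the test fails, (3.1) with $x=\bar x=x^k$ shows that Step 4 is finite. Thus Step 5 is entered with $H(y,x^k)<0$, and $V\subset L$.

Each run of Step 5(ii) is finite, because bounded sequences of the Armijo gradient method accumulate at critical points. For small $\mu$ we have $y\in V$ and $\Phi_{c_m}(y,\mu)\le f(y)+C\mu$. A first point $x$ outside $V$ would lie within distance one of $L$ and satisfy $\Phi_{c_m}(x,\mu)\le\Phi_{c_m}(y,\mu)$. By (2.2) and (2.3),

$$f(x)\le f(y)+C\mu,\qquad g(x)\le-\mu+C\mu^{3/2}.$$

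For small $\mu$ these inequalities imply $x\in V$. Hence Step 5 is finite. Both Step 3 and Step 5 give $H(x^{k+1},x^k)<0$, so $x^{k+1}\in L$.

Now let the sequence be infinite. A restart sets $s=1/(2m)$, so by (2.5) each subsequent extrapolation at least halves $s$.

Suppose there are exactly $m$ restarts. The lengths $s_k=|x^{k+1}-x^k|$ then satisfy $s_{k+1}\le ms_k^2\le s_k/2$ for large $k$. Thus $x^k$ tends to some $\bar x$, and eventually $s_k/2\le|x^k-\bar x|\le2s_k$. Consequently

$$|x^{k+1}-\bar x|\le8m|x^k-\bar x|^2\quad\text{for large }k.$$

If $\bar x$ were not inf-stationary, (3.1) with $t=1/k$ would give $H(y,x^k)\le-\varepsilon/k+C2^{-k}\le-1/k^2$ at Step 2 for large $k$. This would force another restart.

Suppose instead that there are infinitely many restarts. Between restarts $m$ and $m+1$ the iterates travel a distance of at most $1/(2m)$. Hence every accumulation point $\bar x$ is a limit of points $x^k$ at which Steps 4 and 5 are executed. If $\bar x$ is not inf-stationary, fix a dyadic $t\le\min\{1,\bar t,\varepsilon/2\}$. By (3.1), Step 4 ends with $H(y,x^k)\le-t^2$ whenever $x^k$ is close enough to $\bar x$. Then $f(x^{k+1})\le f(x^k)-t^2/2$ infinitely often, which is impossible on the compact set $L$. ∎

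We now turn to subanalytic data, that is, data with subanalytic graphs. We call a set or map *definable* if it is globally subanalytic. Semialgebraic maps are definable, and so is the restriction of a continuous subanalytic function on $R^n$ to any bounded box. We use the following standard facts; see [7], [8].

(F1) A set described by a first-order formula in definable sets is definable. A definable subset of $R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

(F2) Finitely many definable sets admit a compatible cylindrical cell decomposition. A definable map on an open set is $C^2$ on a dense open definable subset. Definable maps do not increase dimension. A definable subset of $R^n$ has empty interior if and only if its dimension is less than $n$, and then its closure has measure zero.

(F3) If a definable set $D\subset R\times R^n$ has empty interior, then $\{\mu:(\mu,c)\in D\}$ is finite for all $c$ outside a closed set of measure zero.

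(F4) If $\xi:(0,\mu_0)\to R^n$ is bounded and definable, then $t\mapsto\xi(t^q)$ extends analytically to $t=0$ for some positive integer $q$. In particular, a positive definable function exceeds some power $\mu^a$ for small $\mu$, and a definable function tending to zero is $O(\mu^\alpha)$ for some $\alpha>0$.

Let $E:R^n\times(0,1)\to R^n$ be definable on $Z\times(0,1)$ for every bounded box $Z$. A *regular branch* of $E$ is a bounded definable map $\xi:(0,\mu_0)\to R^n$ such that $E(\xi(\mu),\mu)=0$ and $E(\cdot,\mu)$ is $C^2$ near $\xi(\mu)$, with a nonsingular Jacobian at $\xi(\mu)$. Nothing is required at $\mu=0$.

LEMMA 3.3. *For each regular branch $\xi$ there are positive integers $a$ and $r_0$ with the following properties.*

*(i) For small $\mu$, if $|z-\xi(\mu)|\le\mu^a$, then $|z-\xi(\mu)|\le\mu^{-a}|E(z,\mu)|$.*

*(ii) Let $r$ be a multiple of $r_0$. For small $\mu$, if $|z-\xi(\mu)|\le\mu^r$, then $T_r(z,\mu)$ is defined and $|T_r(z,\mu)-\xi(\mu^2)|\le\mu^{2r}$.*

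P r o o f. Let $J(\nu)$ be the Jacobian of $E(\cdot,\nu)$ at $\xi(\nu)$. Consider those $\rho\in(0,1)$ for which $\|J(\nu)^{-1}\|\le1/\rho$ and $E(\cdot,\nu)$ is $C^2$, with second derivative bounded by $1/\rho$, on the open ball of radius $\rho$ about $\xi(\nu)$. Their supremum is a positive definable function of $\nu$. By (F4), there is a positive integer $b$ such that $\rho=\nu^b$ is admissible for small $\nu$.

Put $a=2b+2$. For $|y-\xi(\nu)|\le\nu^a$, Taylor's formula gives

$$|E(y,\nu)-J(\nu)(y-\xi(\nu))|\le\nu^{b+2}|y-\xi(\nu)|. \tag{3.3}$$

Hence $|E(y,\nu)|\ge(\nu^b-\nu^{b+2})|y-\xi(\nu)|$, which proves (i).

Let $r\ge a$ and $|z-\xi(\nu)|\le\nu^a$. The difference matrix of the corrector satisfies $\|A-J(\nu)\|\le C\nu^{b+2}$. For small $\nu$ it is therefore invertible, with $\|A^{-1}\|\le2\nu^{-b}$. By (3.3), each corrector step multiplies the distance to $\xi(\nu)$ by at most $C\nu^2\le\nu$. Thus

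$$|K_r(z,\nu)-\xi(\nu)|\le\nu^{r^3}|z-\xi(\nu)|. \tag{3.4}$$

Take $q$ from (F4) and let $r_0=(2a+1)q$. For a multiple $r$ of $r_0$, the map $\zeta(t)=\xi(t^r)$ is analytic at $0$. Suppose $|z-\xi(\mu)|\le\mu^r$. At the nodes (2.4) we have $|z-\zeta(t_j)|\le C\mu^r$. This is at most $(t_j^r)^a$ for small $\mu$, since $t_j^r/\mu\to1$ and $r>a$. By (3.4),

$$|p(t_j)-\zeta(t_j)|\le C\mu^{r^3+r}.$$

The nodes and the point $t^2$ lie in $[0,t]$, and the nodes are at least $t\mu^r$ apart. So each Lagrange basis polynomial has modulus at most $\mu^{-r^3}$ at $t^2$. Interpolation of the exact values of $\zeta$ has error at most $Ct^{r^2+1}\le C\mu^r$ at $t^2$. Together these bounds give

$$|p(t^2)-\xi(\mu^2)|\le C\mu^r\le(\mu^2)^a$$

for small $\mu$, because $r>2a$. Now (3.4) with $\nu=\mu^2$ proves (ii). ∎

The next lemma explains the two vectors in (2.3). The first makes the branches regular. The second prevents $f$ from being constant along a branch, except inside the open set $O$ of points near which $f$ is constant.

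LEMMA 3.4. *Let the data be subanalytic. For every $c$ outside a closed set of measure zero in $R^{2N}$, the map $E=\nabla\Phi_c$ has finitely many regular branches with values in $L$ that satisfy the following.*

*(i) If $r$ is large enough, then for small $\mu$ every $x\in L$ with $|E(x,\mu)|\le\mu^{2r}$ satisfies $|x-\xi(\mu)|\le\mu^r$ for one of these branches $\xi$.*

*(ii) For each of these branches, either $\xi(\mu)\in O$ for small $\mu$, or $f(\xi(\mu))$ is strictly monotone for small $\mu$.*

P r o o f. Let $X$ be a bounded open box containing $L$, and let $\Gamma(x,\mu)=\nabla\Psi(x,\mu)/\mu$. This map is definable on $X\times(0,1)$, and the equation $E(x,\mu)=0$ reads

$$\Gamma(x,\mu)=c'+\mu c''. \tag{3.5}$$

Let $W$ consist of the pairs $(x,\mu)\in X\times(0,1)$ near which $\Gamma$ is $C^2$ and for which either $x\in O$, or $f$ is $C^1$ near $x$ with $\nabla f(x)\ne0$. By (F2), $W$ is definable, open and dense. Its complement in $X\times(0,1)$ has dimension at most $N$.

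Let $D\subset(0,1)\times R^{2N}$ be the definable set of pairs $(\mu,c)$ for which (3.5) has a solution $x\in X$ of one of three kinds:

(a) $(x,\mu)\notin W$;

(b) $(x,\mu)\in W$ and $\partial_x\Gamma(x,\mu)$ is singular;

(c) $(x,\mu)\in W$, $x\notin O$, and $\partial_x\Gamma(x,\mu)v+\partial_\mu\Gamma(x,\mu)=c''$ for some $v$ orthogonal to $\nabla f(x)$.

In case (a), the pair $(\mu,c)$ is a definable function of $(x,\mu,c'')$, which ranges over a set of dimension at most $2N$. In case (c), it is a definable function of $(x,\mu,v)$, which ranges over a set of dimension at most $N+1+(N-1)=2N$. In case (b), Sard's theorem shows that for fixed $(\mu,c'')$ the possible $c'$ form a null set. Thus $D$ has empty interior. By (F3), for $c$ outside a closed null set we have $(\mu,c)\notin D$ for small $\mu$. Fix such a $c$.

For small $\mu$, the solutions of (3.5) in the compact set $L$ are nonsingular, hence finite in number. By cell decomposition they form finitely many regular branches, which are $C^1$ for small $\mu$. Differentiating (3.5) along a branch gives $\partial_x\Gamma\,\xi'+\partial_\mu\Gamma=c''$. Since (a) and (c) are excluded, either $\xi(\mu)\in O$ or $\langle\nabla f(\xi(\mu)),\xi'(\mu)\rangle\ne0$. With (F1), this proves (ii).

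Choose $a$ so that Lemma 3.3(i) holds for all these branches. Consider the minimum of $|E(\cdot,\mu)|$ over the points of $L$ at distance at least $\mu^a$ from every $\xi(\mu)$, taken to be $1$ if there are no such points. It is positive and definable, so it exceeds some power $\mu^{a'}$ for small $\mu$. Let $r\ge\max\{a,a'\}$. A point $x$ as in (i) then lies within $\mu^a$ of some $\xi(\mu)$, and Lemma 3.3(i) gives $|x-\xi(\mu)|\le\mu^{2r-a}\le\mu^r$. ∎

We can now prove that restarts cease.

THEOREM 3.5. *Suppose that the data in (1.2) are continuously differentiable and subanalytic, that $x^1$ is feasible, and that $L$ is bounded. Then Algorithm 2.1 either stops at an inf-stationary point, or makes finitely many restarts and generates a sequence converging to a feasible inf-stationary point $\bar x$ with*

$$|x^{k+1}-\bar x|\le C|x^k-\bar x|^2\quad\text{for large }k.$$

*The numbers of function and gradient evaluations, quadratic programs and linear systems per iteration are bounded. Hence, for each such problem, $O(\log\log(1/\varepsilon))$ of them suffice to obtain a feasible point within $\varepsilon$ of $\bar x$ as $\varepsilon\downarrow0$.*

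P r o o f. After a last restart only Steps 1, 2, 3 and 6 are executed, with a fixed $r_m$, so the work per iteration is bounded. By Lemma 3.2 it therefore suffices to exclude an infinite run with infinitely many restarts. Assume that such a run occurs.

Choose a rational $c$ to which Lemma 3.4 applies. Each of its branches $\xi$ has a limit $\xi(0)$. By (F4), a branch of the first kind in Lemma 3.4(ii) has a ball of radius $\mu^a$ about $\xi(\mu)$ contained in $O$, for some $a$ and small $\mu$. A branch of the second kind satisfies

$$f(\xi(\mu))-f(\xi(0))\sim\beta\mu^\alpha,\qquad|\xi(\mu)-\xi(0)|\sim\kappa\mu^\gamma, \tag{3.6}$$

where $\beta\ne0$ and $\alpha,\gamma,\kappa>0$. Here $\sim$ means that the ratio tends to one as $\mu\downarrow0$. Fix $r\ge2$ that exceeds all these exponents $a,\alpha,\gamma$ and satisfies Lemma 3.4(i), as well as Lemma 3.3(ii) for every branch.

The pair $(c,r)$ is used in infinitely many restarts. By Lemma 3.4(i) and (2.6), there are one branch $\xi$ and an infinite set $\mathcal K$ of indices such that, for $k\in\mathcal K$, the point $x^k$ is produced by a restart with this pair and

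$$|x^k-\xi(\mu_k)|\le\mu_k^r. \tag{3.7}$$

Put $\bar x=\xi(0)$. Then $x^k\to\bar x$ along $\mathcal K$. Since the objective values decrease strictly,

$$f(x^k)>f(\bar x)\quad\text{for all }k. \tag{3.8}$$

The branch is not of the first kind. Otherwise $x^k\in O$ for large $k\in\mathcal K$, so $x^k$ would be inf-stationary and the algorithm would stop. Hence (3.6) holds. As $f$ is locally Lipschitz and $r>\max\{\alpha,\gamma\}$, we obtain

$$f(x)-f(\bar x)\sim\beta\mu^\alpha,\qquad|x-\bar x|\sim\kappa\mu^\gamma\qquad\text{uniformly for }|x-\xi(\mu)|\le\mu^r. \tag{3.9}$$

By (3.7) and (3.8), $\beta>0$. Moreover, Step 5 gives $g(x^k)\le-\mu_k/2$ for $k\in\mathcal K$. Thus the inequality

$$g(\xi(\mu))\le-\mu/3 \tag{3.10}$$

holds for a sequence of values of $\mu$ tending to zero. By (F1) it holds for small $\mu$.

Take a sufficiently large $k_0\in\mathcal K$, so that the restart counter satisfies $m\ge2/\kappa$ and the asymptotic estimates below hold for all $k\ge k_0$. We show by induction that every iteration $k\ge k_0$ satisfies (3.7) and accepts its extrapolation step. Assume (3.7) at iteration $k$, with no restart since $x^{k_0}$ was produced, and write $\mu=\mu_k$.

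If the probe sent the algorithm to Step 4, then (3.9) and (2.6) would give

$$f(x^{k+1})\le f(x^k)-\frac1{2k^2}\le f(\bar x)+2\beta\mu^\alpha-\frac1{2k^2}<f(\bar x),$$

contrary to (3.8). So Step 3 is reached. By Lemma 3.3(ii), $x^+$ is defined and $|x^+-\xi(\mu^2)|\le\mu^{2r}$. From (3.9) and (3.10),

$$g(x^+)\le-\mu^2/3+C\mu^{2r}<0,\qquad f(x^+)-f(\bar x)\sim\beta\mu^{2\alpha},\qquad|x^+-x^k|\sim\kappa\mu^\gamma.$$

Since $f(x^k)-f(\bar x)\sim\beta\mu^\alpha$, the first condition in (2.5) holds.

For the second condition, if $k=k_0$, then $ms^2=1/(4m)\ge1/(4k)$, which exceeds $|x^+-x^k|$ by (2.6). If $k>k_0$, the preceding extrapolation gave $s\sim\kappa\mu^{\gamma/2}$. Then $ms^2\sim m\kappa^2\mu^\gamma\ge2\kappa\mu^\gamma$, which again exceeds $|x^+-x^k|$.

The step is therefore accepted, and (3.7) holds at iteration $k+1$. No further restart occurs, a contradiction. ∎

REMARK 3.6. The proof needs only one suitable pair $(c,r)$ to recur in the schedule. One may therefore keep $c$ fixed and let $r_m$ run through $1,1,2,1,2,3,\dots$. Theorem 3.5 then holds for all $c$ outside a closed null set, which depends on the problem.

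REMARK 3.7. Suppose $g(x^1)>0$ and $\{x:g(x)\le g(x^1)\}$ is bounded. The algorithm may first be applied to the unconstrained minimization of $g$. Either it finds a feasible point in finitely many iterations, or it stops at or converges Q-quadratically to a point $\bar x$ with $g(\bar x)\ge0$ and $g'(\bar x;\cdot)\ge0$. Such a point is inf-stationary for (1.1).

## 4. Extensions

The representation (1.2) supplied the smoothing and the search directions. We now drop it and assume that only values of $f$ and $g$ are available.

THEOREM 4.1. *For each $N$ there is a deterministic method, using only values of $f$ and $g$, with the following property. Let $f,g:R^N\to R$ be continuous and subanalytic, and let $f$ attain its minimum on the closure of the nonempty set $\{g<0\}$. Then, after finitely many evaluations, the method enters a final phase in which it generates points $y^1,y^2,\dots$, using a bounded number of evaluations per point, such that*

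$$g(y^j)<0\quad\text{and}\quad|y^j-\bar x|\le2^{\,1-2^j},$$

*where $\bar x$ minimizes $f$ on that closure.*

Lemma 3.3 applies to any definable system with a regular branch. We therefore need a square system, formed from function values, that has solutions near a minimizer and keeps them under perturbation. We obtain it by nesting one-dimensional difference equations.

Let $P:R^N\to R$ be continuous, definable and coercive, and let $\eta_l,\tau_l>0$ for $l=1,\dots,N$. Introduce one real unknown $z_\sigma$ for each binary word $\sigma$ of length $|\sigma|<N$, so that $z\in R^n$ with $n=2^N-1$. Starting from the empty vector $u_\emptyset$, define $u_\sigma\in R^{|\sigma|}$ by

$$u_{\sigma0}=(u_\sigma,z_\sigma),\qquad u_{\sigma1}=(u_\sigma,z_\sigma+\eta_{|\sigma|+1}).$$

For $|\sigma|\le N$, let $x_\sigma=u_{\sigma0\dots0}\in R^N$, where the word is padded with zeros to length $N$. Define $\Theta:R^n\to R^n$ by

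$$\Theta_\sigma(z)=P(x_{\sigma1})-P(x_{\sigma0})-\tau_{|\sigma|+1}. \tag{4.1}$$

One evaluation of $\Theta$ requires $2^N$ values of $P$. Each $z_\sigma$ is a coordinate of $x_\sigma$, and $x_\emptyset$ is a coordinate projection of $z$.

LEMMA 4.2. *Let $\varepsilon>0$. Choose positive numbers $\eta_1,\tau_1,\dots,\eta_N,\tau_N,\rho$ in this order, each below a suitable positive threshold depending on the preceding ones. Then for every $v\in R^n$ with $|v|\le\rho$ there is a $z$ such that $\Theta(z)=v$ and $P(x_\sigma)\le\min P+\varepsilon$ for all $\sigma$.*

P r o o f. For $u\in R^l$ let $P_l(u)=\min\{P(u,u'):u'\in R^{N-l}\}$. These functions are continuous and definable, with $P_0=\min P$ and $P_N=P$. For $l<N$ let $\lambda_l(u)$ be the largest minimizer of $P_{l+1}(u,\cdot)$.

Take a cylindrical cell decomposition of $R^N$ compatible with all the sets $\operatorname{graph}\lambda_l\times R^{N-l-1}$. Let $U_l$ be the union of the open cells of the induced decomposition of $R^l$, with $U_0=R^0$. Over each open cell, the graph of $\lambda_l$ is a single cell, and the cells immediately above and below it are open. In particular, $\lambda_l$ is continuous on $U_l$.

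We construct compact sets $Y_l\subset U_l$ and tolerances $\varepsilon_l>0$, starting with $Y_0=R^0$ and $\varepsilon_0=\varepsilon$. Suppose $Y_l$ and $\varepsilon_l$ are given. By compactness, every sufficiently small $\eta=\eta_{l+1}$ satisfies

$$(u,t)\in U_{l+1},\quad P_{l+1}(u,t)\le P_l(u)+\varepsilon_l/2\qquad\text{if }u\in Y_l,\ 0<|t-\lambda_l(u)|\le\eta. \tag{4.2}$$

The function

$$\Delta_l(u,s)=P_{l+1}(u,\lambda_l(u)+s\eta)-P_{l+1}(u,\lambda_l(u)-(1-s)\eta)$$

is continuous on $Y_l\times[0,1]$. Since $\lambda_l(u)$ is the largest minimizer, $\Delta_l(u,0)\le0<\Delta_l(u,1)$. Every sufficiently small $\tau=\tau_{l+1}$ therefore satisfies $\Delta_l(\cdot,1)\ge2\tau$ on $Y_l$. By uniform continuity there is a $\theta_l\in(0,\frac12)$ such that

$$\Delta_l(u,\theta_l)\le\tau/2,\qquad\Delta_l(u,1-\theta_l)\ge3\tau/2\qquad\text{for }u\in Y_l. \tag{4.3}$$

Put $\varepsilon_{l+1}=\min\{\varepsilon_l/2,\tau/4\}$ and

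$$Y_{l+1}=\{(u,t):u\in Y_l,\ \theta_l\eta\le|t-\lambda_l(u)|\le\eta\}.$$

By (4.2), this is a compact subset of $U_{l+1}$.

Now let $s=(s_\sigma)$ range over the box $\prod_\sigma[\theta_{|\sigma|},1-\theta_{|\sigma|}]$. Define $z=z(s)$ recursively by

$$z_\sigma=\lambda_l(u_\sigma)-(1-s_\sigma)\eta_{l+1},\qquad l=|\sigma|.$$

Then $u_\sigma\in Y_{|\sigma|}$ for all $\sigma$, so $z(s)$ is continuous. Summing (4.2) along a word gives $P(x_\sigma)\le\min P+\varepsilon$ and

$$0\le P(x_\sigma)-P_{|\sigma|}(u_\sigma)\le\varepsilon_{|\sigma|}.$$

Hence, for $|\sigma|=l<N$, the value $\Theta_\sigma(z(s))$ differs from $\Delta_l(u_\sigma,s_\sigma)-\tau_{l+1}$ by at most $\varepsilon_{l+1}\le\tau_{l+1}/4$. By (4.3), it is at most $-\tau_{l+1}/4$ on the face $s_\sigma=\theta_l$ and at least $\tau_{l+1}/4$ on the opposite face. If $\rho\le\min_l\tau_l/4$, the Poincaré–Miranda theorem gives an $s$ with $\Theta(z(s))=v$. ∎

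P r o o f o f T h e o r e m 4.1. We first construct a regular branch that leads to a minimizer, and then describe a method that does not need to know it.

Let $f^*$ be the minimum in the theorem. Let $Q$ be a cube with integer vertices that contains a minimizer in its interior, and let $\pi$ be the projection onto $Q$. The function

$$P(x,\mu)=f(\pi x)+\mu^{-3}(g(\pi x)+\mu)_+^2+|x-\pi x|$$

is definable, and it is continuous and coercive in $x$. At a strictly feasible point of $Q$ it equals $f$ for small $\mu$. Hence $\limsup_{\mu\downarrow0}\min P(\cdot,\mu)\le f^*$. It follows that, for small $\mu$, the points with $P(x,\mu)\le\min P(\cdot,\mu)+\mu$ are uniformly bounded and satisfy

$$g(\pi x)\le-\mu+C\mu^{3/2}<0,\qquad f^*\le f(\pi x)\le f^*+o(1). \tag{4.4}$$

Apply Lemma 4.2 to $P(\cdot,\mu)$ with $\varepsilon=\mu$. Its conclusion, including the nested quantifiers "for all sufficiently small", is a first-order statement. So the supremum of the valid thresholds in $(0,1]$ for $\eta_1$ is a positive definable function of $\mu$. By (F4), we may take $\eta_1$ to be a positive integer power of $\mu$ for small $\mu$. Substitute this power and repeat the argument for $\tau_1,\eta_2,\dots,\rho$. We obtain a definable map $\Theta(z,\mu)$ and an integer $e$ such that, for $|v|\le1$ and small $\mu$, the system

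$$E(z,\mu):=\Theta(z,\mu)-\mu^ev=0 \tag{4.5}$$

has a solution with $P(x_\sigma,\mu)\le\min P(\cdot,\mu)+\mu$ for all $\sigma$. Such solutions are uniformly bounded.

For fixed $\mu$, the map $\Theta(\cdot,\mu)$ sends the points near which it is not $C^2$ to a null set, by (F2). Its critical values also form a null set, by Sard's theorem. By (F3), there is therefore a rational $v$ with $|v|\le1$ such that, for small $\mu$, the map $E(\cdot,\mu)$ is $C^2$ with a nonsingular Jacobian near every solution of (4.5). A definable selection of the bounded solutions found above is then a regular branch $\xi$.

Write $y(z)=\pi x_\emptyset$, which is a nonexpansive function of $z$. By (4.4) and (F4), the points $y(\xi(\mu))$ are strictly feasible and tend to a minimizer $x^*$. Using (F4) again, choose $r$ as in Lemma 3.3(ii) and so large that, for small $\mu$, all points of $Q$ within $\mu^r$ of $y(\xi(\mu))$ are strictly feasible. The supremum of $|y-x^*|+f(y)-f^*$ over these points $y$ is definable and tends to zero. Thus, for some $\alpha>0$ and small $\mu$,

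$$g(y(z))<0,\quad|y(z)-x^*|\le\mu^\alpha,\quad f(y(z))\le f^*+\mu^\alpha\qquad\text{if }|z-\xi(\mu)|\le\mu^r. \tag{4.6}$$

The method uses identification by enumeration in the sense of Gold [12]. A *candidate* consists of a cube $Q$ with integer vertices, the $2N+1$ positive integer exponents, a rational $v$, a positive integer $r$, a rational $\mu_1\in(0,\frac14]$ and a rational $z^1\in R^n$. There are countably many candidates. Each defines a system (4.5) and sequences

$$z^{j+1}=T_r(z^j,\mu_j),\qquad\mu_{j+1}=\mu_j^2,\qquad y^j=y(z^j).$$

Fix a sequence $q^1,q^2,\dots$ in which every rational point of $R^N$ occurs infinitely often. The method runs the candidates one at a time. It discards the current candidate at its $j$-th step if any of the following occurs:

- $z^{j+1}$ is undefined, or $g(y^j)\ge0$;
- $|y^{j+1}-y^j|>2^{-2^j}$;
- $g(q^j)<0$ and $f(q^j)<f(y^j)-1/j$.

For a given candidate, the number of evaluations per step is bounded.

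Some candidate is never discarded. Indeed, take the cube, exponents, $v$ and $r$ constructed above, a small $\mu_1$, and $z^1$ within $\mu_1^r$ of $\xi(\mu_1)$. Lemma 3.3(ii) gives $|z^j-\xi(\mu_j)|\le\mu_j^r$ for all $j$. If $\mu_1$ is small enough, then $2\mu_j^\alpha\le2^{-2^j}\le1/j$ for all $j$, and (4.6) rules out every reason for discarding.

The method therefore reaches, after finitely many evaluations, a first candidate that is never discarded. Its points $y^j$ are strictly feasible and converge to some $\bar x$, with $|y^j-\bar x|\le2^{1-2^j}$. The last test gives $f(\bar x)\le f(q)$ for every strictly feasible rational $q$. By continuity, $f(\bar x)=f^*$. ∎

## 5. Conclusions

For problems (1.1)–(1.2) with subanalytic $C^1$ data and a bounded feasible level set, degeneracy of the solution does not prevent quadratic convergence. One method combines feasibility, monotone descent, convergence to an inf-stationary point and a Q-quadratic rate, using the same first-order information as the method of [14]. An R-quadratic rate is attainable even from function values of continuous subanalytic problems, under the attainment condition of Theorem 4.1.

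These results are asymptotic and assume exact arithmetic. We have not bounded the number or cost of the restarts, or the final order $r$. As in [14], the number of quadratic programs per iteration can grow exponentially with $M$. The method of Section 4 shows what is attainable and is not proposed for computation. Bounds for these quantities in terms of the degrees and coefficients of polynomial data remain to be found.

## References

[1] ATTOUCH H., BOLTE J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Programming* **116** (2009), 5–16.

[2] BASU S., MOHAMMAD-NEZHAD A. On the complexity of analyticity in semi-definite optimization. *Adv. Appl. Math.* **156** (2024).

[3] BOLTE J., PAUWELS E. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* **41** (2016), 442–465.

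[4] CHARISOPOULOS V., DAVIS D. A superlinearly convergent subgradient method for sharp semismooth problems. *Math. Oper. Res.* **49** (2024).

[5] CHOW S.-N., MALLET-PARET J., YORKE J.A. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.* **32** (1978), 887–899.

[6] DOLGOPOLIK M.V. A convergence analysis of the method of codifferential descent. *Comput. Optim. Appl.* **71** (2018), 879–913.

[7] VAN DEN DRIES L. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* **15** (1986), 189–193.

[8] VAN DEN DRIES L., MILLER C. Geometric categories and o-minimal structures. *Duke Math. J.* **84** (1996), 497–540.

[9] FENG Z., YUAN Y. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

[10] FERNÁNDEZ D., SOLODOV M. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Math. Programming* **125** (2010), 47–73.

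[11] FIACCO A.V., McCORMICK G.P. Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York, 1968.

[12] GOLD E.M. Language identification in the limit. *Information and Control* **10** (1967), 447–474.

[13] HAUENSTEIN J.D., WAMPLER C.W. Isosingular sets and deflation. *Found. Comput. Math.* **13** (2013), 371–403.

[14] KIWIEL K.C. A method of feasible directions for certain quasi-differentiable inequality constrained minimization problems. *Control Cyb.* **19** (1990), No. 1–2.

[15] LE THI H.A., HUYNH V.N., PHAM DINH T. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.

[16] LEYKIN A., VERSCHELDE J., ZHAO A. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* **359** (2006), 111–122.

[17] LI D.-H., FUKUSHIMA M., QI L., YAMASHITA N. Regularized Newton methods for convex minimization problems with singular solutions. *Comput. Optim. Appl.* **28** (2004), 131–147.

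[18] MIFFLIN R., SAGASTIZÁBAL C. A VU-algorithm for convex minimization. *Math. Programming* **104** (2005), 583–608.

[19] MORGAN A.P., SOMMESE A.J., WAMPLER C.W. A power series method for computing singular solutions to nonlinear analytic systems. *Numer. Math.* **63** (1992), 391–409.

[20] PANG J.-S., RAZAVIYAYN M., ALVARADO A. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.* **42** (2017), 95–118.

[21] SIKORSKI K., TROJAN G.M. Asymptotic near optimality of the bisection method. *Numer. Math.* **57** (1990), 421–433.

[22] STOER J., WECHS M., MIZUNO S. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.* **23** (1998), 832–862.
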